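# The Depth of Unlinking: Polynomial in Three Dimensions, Uncomputable in Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Lim showed that a width-$d$ network with monotonic activations cannot separate two manifolds in $\mathbb R^d$ whose linking number is nonzero. We ask what happens when it is zero. In $\mathbb R^3$, two polygons with $n$ edges that can be separated at all can be separated by a PReLU network of depth polynomial in $n$. For every $d\ge4$, we construct one codimension-two manifold and a sequence of circles, all with linking number zero, for which separability is undecidable. On the separable pairs, the necessary depth has no computable bound. This holds for ReLU, leaky ReLU, PReLU, ELU, softplus, sigmoid and tanh, with arbitrary real weights, and the lower bound extends to invertible models with subnetworks of any width. Yet a single fixed network separates all the pairs if it has one more neuron per layer, or one skip connection, or GELU activations. The proof compares depth with the Dehn function of a knot group.

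## 1. Introduction

Much of the topology of 3-manifolds can be done by algorithm. In dimension four every finitely presented group appears, and with it the unsolvable word problem. We show that the same divide governs the depth of neural networks.

Take a closed surface and a circle in $\mathbb R^4$, and regard them as two classes of data. Ren and Lim [1] proved that if their linking number is nonzero, no width-4 network with monotonic activations classifies them correctly. They showed that folding, whether by a skip connection or a nonmonotonic activation, can overcome such an obstruction, and they proposed to refine the theory with link groups and Milnor invariants.

This raises two questions. Can a list of invariants tell us exactly which data a narrow monotonic network can classify? And when all obstructions vanish, does folding still buy anything? In dimension four, no computable list suffices, and one fold can save more layers than any computable function of the size of the data.

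**Our contributions.**

1. **Depth and area.** The depth needed to separate a circle from a codimension-two manifold is bounded below by a function of the number of relators needed to contract the circle. For PReLU it is bounded above by such a function too (Theorem 4.1).
2. **Uncomputable depth.** For $d\ge4$, separability at width $d$ is undecidable and depth has no computable bound (Theorem 4.2). Including ReLU requires a new construction, since a ReLU layer can move data nonlinearly only by flattening it.
3. **The value of a fold.** On the same data, one skip connection or one extra neuron per layer makes the depth constant (Theorem 5.1).
4. **A sharp threshold.** For links in $\mathbb R^3$, PReLU separability is decidable and polynomial depth suffices (Theorem 6.1).

*Table 1. Cost of separating the separable pairs of Theorem 4.2.*

| Architecture | Cost |
|---|---|
| Width $d$, any of the seven activations above | no computable bound |
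| Invertible model, subnetworks of any width | no computable bound |
| Width $d$, ReLU with one skip connection | constant |
| Width $d$, GELU or Swish | constant |
| Width $d+1$ | constant |

## 2. Related Work

That narrow monotonic networks are limits of homeomorphisms underlies the work of Olah [2] and Johnson [3]. Hwang [4] proved that leaky ReLU networks approximate diffeomorphisms, which gives the leaky ReLU case of our Theorem 3.2. These papers, like [1, 5, 6], ask whether a network exists, whereas we ask how large it must be.

Quantitative separations such as [7, 8] are exponential. Lu et al. [9] asked how much depth a loss of width can cost, and Vardi, Yehudai and Shamir [10] showed that the cost is polynomial at widths a constant factor above the input dimension. We know of no earlier uncomputable gap between widths $d$ and $d+1$ for binary classification in $\mathbb R^d$, or between plain and residual networks.

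The closest work in geometry is by Nabutovsky [11] and by Freedman and Krushkal [12]. The latter obtain nonrecursive complexity for relative embeddings in codimension two when $d\ge5$. Our surfaces come from the classical ribbon construction [13], and knotted surfaces with unsolvable word problem are known [14]. Counting the intersections of a spanning disk with a fixed set is the method of [15]. Khovanskii's bound was applied to networks in [16].

## 3. A Loop and a Surface: An Intuitive Example

A *width-$d$ network of depth $L$* is a map $F=A_L\circ\sigma\circ\cdots\circ\sigma\circ A_0$, where the $A_i:\mathbb R^d\to\mathbb R^d$ are affine and $\sigma$ acts coordinatewise. It *separates* compact sets $X,Y$ if some affine function is negative on $F(X)$ and positive on $F(Y)$. The *standard activations* are ReLU, leaky ReLU, PReLU (trainable positive slopes), ELU, softplus, sigmoid and tanh.

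### 3.1 Separation and Splitting

**Definition 3.1 (Split pair).** Compact sets $X,Y\subset\mathbb R^d$ are *split* if they lie in the interiors of disjoint smoothly embedded closed $d$-balls.

**Theorem 3.2 (The complete obstruction).** Let $d\ge3$. A pair separated by a width-$d$ network with continuous monotonic activations is split. Conversely, a split pair is separated by a width-$d$ network with activation $\sigma$, provided that $\sigma$ is a leaky ReLU, or is continuous and is $C^2$ near a point where $\sigma'\sigma''\ne0$.

The proof is in Appendix A. The converse covers every standard activation except ReLU.

### 3.2 The Cost of Splitting

**Example 3.3.** The complement of two unlinked 2-spheres in $\mathbb R^4$ has free fundamental group, generated by meridians $x,y$. A loop spelling $x^ny^nx^{-n}y^{-n}$ has linking number zero with both spheres. It is not null-homotopic, so no monotonic width-4 network separates it from them.

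Now attach to the first sphere a thin tube that runs once around the second. This imposes the relation $xy=yx$, and the loop comes free. But contracting it uses the relation $n^2$ times, and a separating network must account for every use.

**Definition 3.4 (Area).** In a finitely presented group, $\operatorname{Area}(w)$ is the least number of conjugates of relators and their inverses whose product is freely equal to the word $w$. It is infinite if $w\ne1$.

By van Kampen's lemma, one can decide whether $\operatorname{Area}(w)\le m$, given $w$ and $m$ [17]. The largest finite area among words of length at most $n$ is the *Dehn function*.

## 4. Higher Dimension, Harder Groups

Write points of $\mathbb R^d$ as $(u,h)\in\mathbb R^{d-1}\times\mathbb R$, and define the *bending map*
$$\beta(u,h)=(u,\;h-|u|^2).$$
Our data are polyhedra or their images under $\beta$. Bending is needed only to construct ReLU networks.

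An *invertible model of size $s\ge1$* is a locally bi-Lipschitz homeomorphism of $\mathbb R^d$ computed by a feedforward circuit with arbitrary affine operations and at most $s$ nonlinear gates. Each gate is a standard activation, an exponential, or a product of two numbers. This includes affine coupling flows and invertible residual networks, whatever the width of their subnetworks.

### 4.1 Depth and Area

A *Wirtinger presentation* is a finite presentation whose relations all have the form $x_j=v^{-1}x_iv$, with $v$ a word.

**Theorem 4.1 (Depth and area).** Let $d\ge4$, and let $\Gamma$ be a group with a Wirtinger presentation. There is a closed oriented piecewise linear (PL) $(d-2)$-manifold $M\subset\mathbb R^d$ with $\pi_1(\mathbb R^d\setminus M)=\Gamma$. From a nonempty word $w$ one can compute a simple closed polygon $N_w$, with $O(|w|)$ edges, that represents $w$. All vertices are rational, and the following hold with $C$ independent of $w$.

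1. For each standard activation, some width-$d$ network separates $\beta(M)$ from $\beta(N_w)$ if and only if $w=1$ in $\Gamma$. For activations other than ReLU, the same holds without $\beta$.
2. If an invertible model of size $s$, or a width-$d$ network with standard activations and at most $s$ neurons, separates the pair, with or without $\beta$, then
$$\operatorname{Area}(w)\le C|w|\,2^{Cs^2}.$$
If all gates are piecewise linear, then $\operatorname{Area}(w)\le C|w|\,4^s$.
3. If $w=1$, a width-$d$ PReLU network of depth at most $C(\operatorname{Area}(w)+|w|)$ separates $M$ from $N_w$.

*Proof sketch.* Build $M$ from spheres and tubes as in Example 3.3 (Appendix B). A separating network can be perturbed to a homeomorphism $\Phi$. Cone off $\Phi(N_w)$ in its half-space and pull the cone back. This gives a disk that misses $M$. The relators it uses correspond to solutions of a system of equations, which we count (Appendix C).

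Conversely, a null-homotopic circle in dimension at least four can be moved away from $M$ without self-intersections. ReLU networks can carry out this motion inside a thin shell around a paraboloid (Appendix D). Part 3 is proved in Appendix E. ∎

### 4.2 Depth Has No Computable Bound

**Theorem 4.2 (Main theorem).** Let $d\ge4$. There are a closed connected oriented PL $(d-2)$-manifold $M\subset\mathbb R^d$ and a computable sequence of simple closed polygons $N_i$, with $n_i$ edges and $\operatorname{link}(M,N_i)=0$, such that $X=\beta(M)$ and $Y_i=\beta(N_i)$ satisfy the following.

1. The set $I$ of indices $i$ for which some width-$d$ network separates $X$ from $Y_i$ is the same for every standard activation, and is undecidable.
2. For every computable $f:\mathbb N\to\mathbb N$ there are infinitely many $i\in I$ for which every such network has depth greater than $f(n_i)$, and every separating invertible model has size greater than $f(n_i)$.

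For activations other than ReLU, one may omit $\beta$.

*Proof.* Let $G_0$ be a finitely presented group with unsolvable word problem (Novikov–Boone; see [18]). Every nontrivial finitely presented group embeds in a finitely presented group that is the normal closure of one element [18, Lemma 3.6]. Embed $G_0*\langle t\rangle$ in such a group $G$. Then $G$ has a presentation $\langle x_1,\dots,x_k\mid r_1,\dots,r_m\rangle$ with $x_j=v_j^{-1}x_1v_j$ in $G$ for some words $v_j$. Put
$$\Gamma=\langle x_1,\dots,x_k\mid x_j=v_j^{-1}x_1v_j,\ \ x_j=r_l^{-1}x_jr_l\ \text{ for all }j,l\rangle .$$
This is a Wirtinger presentation, and the kernel of $\Gamma\to G$ is central. The first family of relations makes the manifold of Appendix B connected.

List the words $g_1,g_2,\dots$ in the generators of $G_0$. Let $w_i$ be the commutator $[t,g_i]$, rewritten in the $x_j$ by a fixed substitution, and put $N_i=N_{w_i}$. A commutator is null-homologous, so the linking number is zero.

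If $g_i=1$ in $G_0$, its rewriting is central in $\Gamma$, so $w_i=1$. Otherwise $[t,g_i]\neq1$ in the free product, so $w_i\ne1$. Theorem 4.1(1) now gives part 1.

If part 2 failed, Theorem 4.1(2) would bound $\operatorname{Area}(w_i)$ by a computable function of $i$ for all but finitely many $i\in I$. Then $I$ would be decidable. ∎

The set $I$ is recursively enumerable, so its complement is not. Hence **no effective list of computable obstructions detects every inseparable pair**. This includes linking numbers, Milnor invariants and finite quotients of link groups, even taken together.

## 5. Breaking the Depth Barrier: Architectural Mechanisms

**Theorem 5.1 (One network for all pairs).** The data of Theorem 4.2 can be chosen so that each of the following classes contains a single network separating $X$ from every $Y_i$:

1. width $d+1$, with any standard activation;
2. width $d$, with ReLU and a skip connection around one neuron;
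3. width $d$, with GELU, or with Swish.

*Proof.* In Appendix B, all the $N_w$ lie within distance $\rho$ of one bouquet of circles $R$ disjoint from $M$, and $\rho$ may be as small as we wish. The fold $u_1\mapsto|u_1|$ fixes $M$, commutes with $\beta$, and maps $R$ onto a bouquet $R'$ that is null-homotopic in $\mathbb R^d\setminus M$.

(1) Let $T$ be the closed $\rho$-neighborhood of $R$. The sets $X$ and $\beta(T)$, placed in $\mathbb R^d\times\{0\}$, become linearly separable under a diffeomorphism $x_{d+1}\mapsto x_{d+1}+\psi(x_1,\dots,x_d)$. So they are split, and Theorem 3.2 applies. For ReLU, use universal approximation at width $d+1$ [5].

In (2) and (3) it suffices to separate $X$ from $\beta(R)$, because separation is an open condition and $\rho$ can be chosen afterward.

(2) As in [1], the first layer folds by $|u_1|=u_1+2\operatorname{ReLU}(-u_1)$. Proposition D.1 then separates $X$ from $\beta(R')$.

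(3) Both activations have a nondegenerate minimum. Rescaling there for $u_1$, and at a noncritical point for the other coordinates, one layer approximates $u_1\mapsto u_1^2$. This is the fold followed by $u_1\mapsto u_1|u_1|$, whose inverse is a limit of diffeomorphisms. By Lemma B.1, a diffeomorphism therefore makes the resulting pair linearly separable. So that pair is split, and Theorem 3.2 applies. ∎

## 6. Back to Three Dimensions

**Theorem 6.1 (Polynomial depth).** Let $X,Y\subset\mathbb R^3$ be disjoint simple closed polygons with $n$ edges in all. If any width-3 network with continuous monotonic activations separates them, then a width-3 PReLU network of depth $n^{O(1)}$ does. For rational vertices, separability is decidable for every standard activation other than ReLU.

*Proof sketch.* The link is split, so by a theorem of Lackenby [19], polynomially many Reidemeister moves disconnect its diagram. Each move, and each planar isotopy between moves, costs polynomially many layers (Appendix E). ∎

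## 7. Conclusion

A narrow monotonic network that separates a circle from a manifold contains a proof that a word is trivial in a group, and so must be large when all such proofs are long. A fold avoids this cost by changing the word. Its advantage thus persists, with no computable bound, on data that monotonic networks can classify.

These results concern perfect classification in the worst case, and say nothing about training or about small positive error rates. We leave open whether Theorem 6.1 holds with ReLU in place of PReLU.

## Appendix A. Proof of Theorem 3.2

Throughout the appendices, limits of maps are uniform on compact sets. The closure $\overline{\mathcal N}$ of the width-$d$ networks with a given activation is closed under composition. If one of its members separates a compact pair, so does a network.

**Necessity.** Approximate each matrix by an invertible one, and each activation by a diffeomorphism of $\mathbb R$. This gives a separating diffeomorphism. Enclose the two images in disjoint round balls and pull these back.

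**Sufficiency.** We generate volume-preserving flows from shears, an idea of Andersén [20], and then argue as in Moser [21].

*Step 1: $\overline{\mathcal N}$ contains every shear $x\mapsto x+\psi(a\cdot x)v$ with $a\cdot v=0$ and $\psi$ continuous.* By rescaling near a point where $\sigma'\ne0$, we can pass coordinates through a layer unchanged in the limit. So we may apply $\sigma$ to $x_1$ alone.

For leaky ReLU, $\sigma^{-1}(x)$ is a multiple of $\sigma(-x)$. Conjugating a linear shear gives $x_2\mapsto x_2+c\,\sigma(x_1-b)$. Sums of these functions and affine ones are dense.

In the smooth case, rescaling near a point where $\sigma'\sigma''\neq0$ gives $x+\varepsilon x_1^2e_1+o(\varepsilon)$, for either sign of $\varepsilon$. A linear conjugation replaces $e_1$ by $e_1+e_2$. Composing the two with opposite signs gives $x+\varepsilon x_1^2e_2+o(\varepsilon)$, and iterating gives $x_2\mapsto x_2+cx_1^2$ in the limit. Polarization gives $x_3\mapsto x_3+cx_1x_2$. Its commutator with $x_2\mapsto x_2+x_1^k$ is $x_3\mapsto x_3\pm cx_1^{k+1}$. Induction, the Weierstrass theorem and linear conjugation finish the step.

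*Step 2: $\overline{\mathcal N}$ contains the flow of every smooth, compactly supported, time-dependent, divergence-free field.* At a fixed time, expand the field in a Fourier series on a large cube. Each term $v\cos(a\cdot x+\theta)$ has $a\cdot v=0$, so its flow is a shear. Truncate the series, discretize time, and apply the Lie product formula.

*Step 3.* Let $e_1,e_2:D\to\mathbb R^d$ parametrize the two balls. For $0<t\le1$, define $r_i(t)$ by $\operatorname{vol}e_i(r_i(t)D)=t^d\operatorname{vol}e_i(D)$. The balls $B_i(t)=t^{-1}e_i(r_i(t)D)$ are disjoint, have constant volumes, and are linearly separable for small $t$.

The flux form of each moving sphere $\partial B_i(t)$ has integral zero. It therefore equals $\mathrm d\eta_t$ for a $(d-2)$-form depending smoothly on $t$. Extend $\eta_t$ to $\mathbb R^d$ with compact support. The field $W_t$ defined by $\iota_{W_t}\mathrm{vol}=\mathrm d\eta_t$ is divergence-free and has the same normal velocity as the spheres. Its flow carries $B_i(1)$ to $B_i(t)$, and Step 2 applies. ∎

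## Appendix B. Construction of the Data

Put $n=d-1\ge3$. Call a polyhedron $K\subset\mathbb R^n\times\mathbb R$ *two-level* if the projection $u$ is locally injective on $K$, and $K$ lies in the union of $\{h=0\}$ and the graph of one continuous, compactly supported $g_0\ge0$.

**The manifold.** In $\{u_1>0\}\subset\mathbb R^n$ take disjoint cubes, one for each generator, with boundary spheres $S_i$. For each relation $x_j=v^{-1}x_iv$, draw a polygonal arc from the outside of $S_i$ to the outside of $S_j$. For each letter $x_l^{\pm1}$ of $v$ in turn, the arc enters and leaves the $l$th cube. The arcs can be chosen simple and disjoint. Join the spheres by thin tubes along them. The result is an oriented immersed hypersurface, with double points only where a tube pierces a sphere.

Near each piercing, lift one of the two sheets onto the graph of a small PL bump function. For a letter $x_l$, let the tube enter under $S_l$ and leave over it. For $x_l^{-1}$, do the reverse. This gives an embedded manifold $M\subset\mathbb R^d$.

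In the Wirtinger presentation of this diagram, the meridian of a tube is conjugated by $x_l^{\pm1}$ each time the tube passes under $S_l$. A small disk cut from $S_l$ by an overpassing tube contributes a generator and one relation that eliminates it. Hence $\pi_1(\mathbb R^d\setminus M)=\Gamma$, as in [13].

We also place two further bumps at each $S_i$. At the *entrance* we lift $S_i$ onto the bump, and at the *exit* we do not. All bumps have disjoint supports in $\{u_1>0\}$. Let $g_0$ be the sum of all bumps and $g_1$ the sum of the exit bumps, both extended evenly in $u_1$.

**The bouquets.** Choose distinct points $o,o_1,\dots,o_k$ with $u_1=h=0$. Let $p_i$ be a polygonal path from $o$ to $o_i$, on the graph of $g_1$, with interior in $\{u_1>0\}$. Its projection avoids the tubes and the other spheres, goes into the $i$th cube by the entrance, and comes out by the exit. Let $p_i'$ be a nearby path of the same kind with the same ends. Choose all these paths so that their projections are simple and have disjoint interiors.

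With $\tau$ the reflection in $u_1=0$, put
$$R=\bigcup_i\,(p_i\cup\tau p_i'),\qquad R'=\bigcup_i\,(p_i\cup p_i').$$
The $i$th loop of $R$ passes under $M$ once, and represents $x_i$. Each loop of $R'$ is null-homotopic in $\mathbb R^d\setminus M$. The fold maps $R$ onto $R'$, and $M\cup R'$ is two-level.

**The circles.** Project the loop that spells $w$ in $R$ to $\mathbb R^n$. Perturb its vertices to rational points so that it becomes simple, and lift it to the graph of $g_1$. This is $N_w$. It has $O(|w|)$ edges, and $M\cup N_w$ is two-level. We keep $N_w$ uniformly within $\rho$ of the loop in $R$. The constant $\rho<\operatorname{dist}(R,M)$ is subject to finitely many further smallness conditions, none depending on $w$.

Call a polygonal map of a graph *regular* if it is injective and its projection is locally injective.

**Lemma B.1 (Moving a graph away).** Let $\Lambda$ be a connected, regular polygonal graph that is null-homotopic in $\mathbb R^d\setminus M$. After subdivision, its vertices can be moved continuously, through regular maps that miss $M$, until $u_1$ is larger everywhere on $\Lambda$ than anywhere on $M$. Moreover, a diffeomorphism of $\mathbb R^d$ makes $M$ and $\Lambda$ linearly separable, so they are split.

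*Proof.* The complement of $M$ is connected, so a homotopy carries $\Lambda$ to such a position. After fine subdivision, we may take it to be a path in the open set of vertex positions for which the graph misses $M$. Regularity can fail in only three ways:

- an edge projects to a point, which has codimension $n$;
- two edges leaving a vertex project in the same direction, which has codimension $n-1$;
- two nonadjacent edges meet, which has codimension $d-2$.

A closed semialgebraic set of codimension at least two does not disconnect a connected open set. So the path can avoid these positions.

Along the path, nearby positions of $M\cup\Lambda$ differ by a displacement of small Lipschitz norm. Extend it to $v:\mathbb R^d\to\mathbb R^d$ with $\operatorname{Lip}v<1$. Mollification shows that $\mathrm{id}+v$ is a limit of diffeomorphisms. Compose finitely many of these maps. ∎

With Theorem 3.2, this proves the "if" direction of Theorem 4.1(1) for activations other than ReLU. The "only if" direction follows from part 2.

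## Appendix C. The Lower Bound

We prove Theorem 4.1(2). In a separating network, make the matrices invertible and replace $\sigma$ by $\sigma+\varepsilon\,\mathrm{id}$. A small perturbation of this kind is a separating invertible model of the same size. So it suffices to treat invertible models. Let $\Phi$ be the model, precomposed with $\beta$ if the data are bent.

**Intersections bound area.** Triangulate a large cube with $M$ as a subcomplex, and let $Z$ be the $(d-2)$-skeleton. After a small PL isotopy fixing $M$, we may assume that $Z$ misses $R$. Take $\rho<\operatorname{dist}(R,Z)$.

The group $\pi_1(\mathbb R^d\setminus Z)$ is that of the dual graph, so it is free. Its map onto $\Gamma$ therefore lifts to a homomorphism into the free group on the $x_i$. This lift sends the $i$th loop of $R$ to a word that equals $x_i$ modulo boundedly many relators. It sends the meridian of each $(d-2)$-simplex of $Z$ not in $M$ to a word of bounded area.

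Suppose $N_w$ bounds a singular disk that misses $M$ and meets $Z$ in $m$ points, each a transverse intersection with an open $(d-2)$-simplex. Then $N_w$ is a product of $m$ conjugates of such meridians or their inverses. Consequently
$$\operatorname{Area}(w)\le C(m+|w|).\tag{1}$$

**A disk from the network.** Each gate has at most two analytic branches. On an open set $\Omega$ of full measure, the argument of each two-branch gate is locally either nonvanishing or identically zero. This follows by induction over the gates, since the zero set of a nonzero analytic function is null. On $\Omega$, the map $\Phi$ is locally given by one of at most $2^s$ analytic formulas. Its Jacobian there is nonsingular because $\Phi$ is locally bi-Lipschitz.

Precompose $\Phi$ with a small generic translation. It still separates the pair, and by Fubini's theorem $\Omega$ now has full measure in $N_w$ and in $Z$.

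Let $H$ be an open half-space containing $\Phi(N_w)$ and missing $\Phi(M)$. For $c\in H$, the cone on $\Phi(N_w)$ with apex $c$ pulls back to a singular disk that misses $M$. If $c\notin\Phi(Z)$, its intersections with $Z$ correspond to the solutions of
$$\Phi(y)+\lambda\bigl(\Phi(z)-\Phi(y)\bigr)=c,\qquad y\in N_w,\ z\in Z,\ \lambda>1.\tag{2}$$

The left side is a locally Lipschitz map between $d$-dimensional spaces, so it takes null sets to null sets. By this and Sard's theorem, we can choose $c$ so that every solution is nondegenerate, has $y,z\in\Omega$, and has $y$ in an open edge and $z$ in an open $(d-2)$-simplex. Nondegeneracy says exactly that the intersection is transverse.

**Counting.** Fix an edge, a simplex, and the branch formulas at $y$ and $z$. There are $O(|w|4^s)$ choices.

If the gates are piecewise linear, (2) consists of $d$ polynomial equations of degree at most three. By Bézout's theorem it has at most $3^d$ nondegenerate solutions.

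In general, introduce unknowns for the argument $a$ and value $b$ of each gate, in both copies of $\Phi$. The transcendental gates are described by
$$b(1+e^a)=e^a,\quad b(e^{2a}+1)=e^{2a}-1,\quad e^b=1+e^a,\quad b=\alpha(e^a-1),\quad b=e^a .$$
Each new equation determines one new unknown from earlier ones, and has nonzero derivative in that unknown. So nondegenerate solutions remain nondegenerate.

We obtain $k=O(s)$ equations in $k$ unknowns, each a polynomial of degree at most three in the unknowns and their exponentials. By Khovanskii's theorem [22], such a system has at most $2^{k(k-1)/2}3^k(3k+1)^k$ nondegenerate solutions, whatever its coefficients. Both bounds now follow from (1). ∎

## Appendix D. Unlinking with ReLU

**Proposition D.1.** Let $\Lambda$ be as in Lemma B.1, and suppose that $K=M\cup\Lambda$ is two-level. Then a width-$d$ ReLU network separates $\beta(M)$ from $\beta(\Lambda)$.

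Taking $\Lambda=N_w$ completes the proof of Theorem 4.1(1).

### D.1 Sweeping onto a concave graph

Let $q:\mathbb R^n\to\mathbb R$ be smooth, and let $V$ be a smooth, compactly supported field on $\mathbb R^n$ with flow $\varphi_s$. Use the coordinates $s=h-q(u)$ and $\xi=\varphi_s(u)$ on $\mathbb R^d$, and define
$$S_{q,V}(\xi,s)=(\xi,\min(s,0)).$$
This map fixes the points below the graph of $q$. A point at height $s$ above the graph lands on it after flowing for time $s$. The next lemma is a discrete, oblique version of Moreau's sweeping process [23].

**Lemma D.2.** If $\nabla^2q\preceq-I$, then $S_{q,V}$ is a limit of width-$d$ ReLU networks.

*Proof.* Let $\ell$ be affine and let $v$ satisfy $\mathrm d\ell(v)=1$. On a compact set, the *clip* $x\mapsto x-\ell(x)_+v$ is a depth-one network. Indeed, take $-\ell$ as one coordinate, and choose the other coordinates constant along $v$ and positive on the set.

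Let $W=\partial/\partial s$ in the coordinates $(\xi,s)$. For a point $b$ on the level $s=c$, consider the clip with $\ell_b(x)=\mathrm ds_b(x-b)$ and $v=W(b)$. Concavity gives
$$s(x)-c\ \ge\ \ell_b(x)+\tfrac12|u(x)-u(b)|^2.\tag{3}$$
So the clip fixes $\{s\le c\}$, and any point that it moves ends in $\{s\ge c\}$.

Work in a large compact region, and suppose that $s(x)\le c+2\epsilon$ and $\lambda=\ell_b(x)>0$. By (3), $\lambda\le2\epsilon$ and $|x-b|=O(\sqrt\epsilon)$. The clip therefore lowers $s$ by $\lambda(1+O(\sqrt\epsilon))$ and changes $\xi$ by $O(\lambda\sqrt\epsilon)$.

Choose finitely many points $b$ on the level $c$ such that every $x$ in the region with $c+\epsilon\le s(x)\le c+2\epsilon$ has some $\ell_b(x)>\epsilon/2$. Apply their clips cyclically. In each cycle such a point travels at least a fixed multiple of $\epsilon$, either before that clip or during it. So finitely many cycles bring all points from $s\le c+2\epsilon$ to $s\le c+\epsilon$.

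Do this for $c=k\epsilon,\dots,\epsilon,0$, starting above the given compact set. Points with $s\le0$ never move, and the others end with $0\le s\le\epsilon$. The total change in $\xi$ is $O(\sqrt\epsilon)$ times the total drop in $s$, which also keeps all points inside the region. Let $\epsilon\to0$. ∎

### D.2 Removing the concavity condition

Put $\beta_\delta(u,h)=(u,\delta h-|u|^2)$. Call a continuous map $f:K\to\mathbb R^d$ *reachable* if, for every $\varepsilon>0$ and all sufficiently small $\delta>0$, some width-$d$ ReLU network $F$ satisfies
$$\sup_K|\beta_\delta^{-1}F\beta-f|<\varepsilon .$$
Reachability is preserved by uniform limits and vertical translations.

Let $g$ be smooth and constant outside a compact set. Then
$$\beta_\delta\,S_{g,V}\,\beta_\delta^{-1}=S_{\delta g-|u|^2,\;V/\delta},$$
and Lemma D.2 applies to the right side for small $\delta$. Thus $S_{g,V}\circ f$ is reachable whenever $f$ is, whether or not $g$ is concave.

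The inclusion of $K$ is reachable. To see this, take $g\ge0$ within $\varepsilon$ of $g_0$, and apply $S_{\delta g-|u|^2,0}$ to $\beta(K)$. After $\beta_\delta^{-1}$, the height of a point is $\min(h/\delta,g(u))$. Since $h\in\{0,g_0(u)\}$, this is within $\varepsilon$ of $h$ for all $\delta\le1$.

We now derive two moves. Let $f=(u,h)$ be reachable, $U\subset\mathbb R^n$ an open ball, $O\subset K$ compact, and $g$ continuous. Say that $O$ is the *top sheet over $U$* if, over $\overline U$, the image of $O$ lies on the graph of $g$ and the rest of $f(K)$ lies at least a fixed distance below it.

*Sliding.* Let $V$ be supported in $U$. We may replace $(u,g(u))$ by $(\varphi_1u,g(\varphi_1u))$ on the top sheet, leaving all other points fixed. Indeed, choose a smooth $\tilde g$ that is within $\varepsilon^2$ of $g-\varepsilon$ on $\operatorname{supp}V$, at least $g-2\varepsilon$ on $\overline U$, and a large constant outside $U$. Then $S_{\tilde g,V/\varepsilon}\circ f$ tends to the desired map.

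By composing slides along the same graph and taking limits, we may also slide by $\mathrm{id}+v$ whenever $v$ is supported in $U$ and $\operatorname{Lip}v<1$. This is because a mollification of $\mathrm{id}+v$ is the time-one map of a time-dependent field supported in $U$.

*Lowering.* We may lower the top sheet by a nonnegative continuous function with compact support over $U$, provided that it stays above a horizontal level lying above the other sheets. For this, apply $h\mapsto\min(h,g'(u))$, where $g'$ extends the new heights, stays above that level, and is raised away from the support so as to be large outside $U$. This map is a limit of maps $S_{\tilde g,0}$.

### D.3 Reaching a covered sheet

**Lemma D.3.** Let $f_0=(u_0,h_0):K\to\mathbb R^d$ be a PL embedding with $u_0$ locally injective. Say that $(u,h)$ is near $f_0$ if $u-u_0$ is small in supremum and Lipschitz norms and $h-h_0$ is uniformly small. If one map sufficiently near $f_0$ is reachable, then all are.

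*Proof.* Fix $p\in K$. List the finitely many points with the same projection as $p$ in order of decreasing height, as $p_1,\dots,p_k$, with $p=p_j$. Choose disjoint compact neighborhoods $O_i$ of the $p_i$ on which $u_0$ is bi-Lipschitz and $h_0$ takes values in the interiors of disjoint closed intervals $I_1>\dots>I_k$. Choose a ball $U_0$ about $u_0(p)$ whose closure misses $u_0(K\setminus\bigcup\operatorname{int}O_i)$.

Since $\dim K<n$, each $u_0(O_i)$ is nowhere dense. So for $i=1,\dots,j-1$ we can choose a flow map $\psi_i$ supported in $U_{i-1}$, and a smaller concentric ball $U_i$ whose closure misses $\psi_iu_0(O_i)$.

All these conditions persist for $f$ near $f_0$. Moreover, $f(O_i)$ then lies on the graph of a continuous function with values in $I_i$. By Tietze's theorem, this function can be taken uniformly close to a fixed one chosen for $f_0$.

Given a reachable $f$ near $f_0$, slide $O_1,\dots,O_{j-1}$ along their graphs by $\psi_1,\dots,\psi_{j-1}$, in that order. Each is the top sheet when its turn comes. Afterward $O_j$ is the top sheet over $U^p:=U_{j-1}$. We can slide or lower it there, keeping its heights in $I_j$, and then undo the other slides in reverse order. The net effect is to move $O_j$ alone.

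Take a finite Lipschitz partition of unity $\{\chi_p\}$ on $K$, with each $\chi_p$ supported in the corresponding set $\operatorname{int}O_j\cap u_0^{-1}(\frac12U^p)$. Let $f=(u,h)$ be reachable and let $f'=(u',h')$, both very near $f_0$.

Add the increments $\chi_p(u'-u)$ to the projection one at a time. The current projection is bi-Lipschitz on $O_j$, so the increment is a function of that projection with small supremum and Lipschitz norms. Extend this function and cut it off, to get a field $v$ supported in $U^p$ with $\operatorname{Lip}v<1$. Sliding by $\mathrm{id}+v$ adds the increment and changes the heights only slightly. The number of steps is fixed, so all intermediate maps stay near $f_0$. We reach $(u',h'')$ with $h''$ close to $h_0$.

Put $c=\max|h''-h'|$. Lower by the small nonnegative functions $\chi_p(h''-h'+c)$ one at a time, and translate upward by $c$. The result is $f'$. ∎

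*Proof of Proposition D.1.* Lemma B.1 gives a path of PL embeddings of $K$, fixed on $M$, with locally injective projections. It is continuous in the Lipschitz norm and starts at the inclusion, which is reachable. By Lemma D.3, reachability is locally constant along the path, so the endpoint is reachable. There the coordinate $u_1$ separates $M$ from $\Lambda$, and $\beta_\delta$ preserves $u_1$. ∎

## Appendix E. Depth Upper Bounds

Fix $d$. Say that a map has *cost* at most $L$ if it is a limit of width-$d$ PReLU networks of depth at most $L$. Costs add under composition. Call a PL homeomorphism *triangular* if in some affine coordinates it has the form $(x,z)\mapsto(x,H(x,z))$, with $H$ increasing in $z\in\mathbb R$.

**Lemma E.1.** A triangular homeomorphism that is affine on the cells of an arrangement of $m$ hyperplanes has cost $m^{O(1)}$.

*Proof.* Suppose that all the shears $z\mapsto z+t\phi(x)$, $t\in\mathbb R$, have cost at most $L$. Then the *kink* $k(z)=z+(z+t\phi)_+$ and its inverse have cost $O(L+1)$. The displacement $k^{-1}(k(z)+\phi)-z$ always lies between $\phi/2$ and $\phi$. On a compact set, outside the region $|\phi|=O(1/t)$, it equals $\phi/2$ where $\phi>0$ and $\phi$ where $\phi<0$. So it tends uniformly to $\phi-\phi_+/2$ as $t\to\infty$. Hence the shears by multiples of $\phi_+$ have cost $O(L+1)$.

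A continuous PL function with polynomially many pieces is a maximum of polynomially many minima of those pieces [24]. Evaluate this expression by a balanced tree, using $\max(\phi,\psi)=\phi+(\psi-\phi)_+$. The tree has depth $O(\log m)$, so the shear by such a function has polynomial cost. So does a kink along its graph, with any positive slopes.

For general $H$, discard the hyperplanes parallel to the $z$-axis, across which $\partial_zH$ cannot change. On each remaining cell $P$, the derivative $\partial_zH$ is a constant $\lambda_P$. Rescale so that $\lambda_P=1$ on the lowest cell. Every other cell has the form $\{a(x)<z<b(x)\}$, with $a$ a maximum and $b$ a minimum of affine functions, or $b=\infty$. The map
$$z\mapsto z+(\lambda_P-1)\operatorname{length}\bigl((-\infty,z]\cap(a(x),b(x))\bigr)$$
is a composition of at most two kinks. Apply these maps in decreasing order of the number of hyperplanes below $P$. The composition has the same $z$-derivative as $H$, so it differs from $H$ by a PL shear with polynomially many pieces. ∎

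An *elementary move* replaces an edge $ab$ of a polygon by $ac\cup cb$, where the triangle $abc$ meets the data only in $ab$, or does the reverse. Such a move has bounded cost. Indeed, let $p$ be the midpoint of $ab$. Enclose the triangle in a thin cross-polytope that meets the data only in $ab$, has $ab$ as one axis, and has a slight extension of $pc$ as another. Move $p$ to $c$ and extend conically, fixing the boundary. This homeomorphism is triangular and has boundedly many pieces.

**Proof of Theorem 4.1(3).** Collapsing a van Kampen diagram reduces $w$ to the empty word in $O(\operatorname{Area}(w)+|w|)$ steps. Each step inserts or deletes a cancelling pair, or a cyclic conjugate of a relator or its inverse. For loops in $R$, each step is realized by boundedly many triangles from a fixed finite list, all missing $M$. Take $\rho$ smaller than their distance from $M$. A thin annulus of $O(|w|)$ triangles joins $N_w$ to its loop in $R$.

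Perturb all new vertices into general position. Since $2+1<d$, the triangles then define elementary moves. They end at a small polygon near $o$, which the coordinate $u_1$ separates from $M$. ∎

**Proof of Theorem 6.1.** By Theorem 3.2, a separable link is split, and the converse holds for the stated activations. Splitting of links is decidable [26].

Now let the link be split. A regular projection has $c\le n^2$ crossings. By [19], at most $(49c)^{11}$ Reidemeister moves make the diagram disconnected. (Passing an edge across infinity, if needed, takes polynomially many planar moves.) Stop at the first disconnected diagram. All diagrams along the way have polynomially many crossings.

For each move, draw the diagram with polynomially many segments and with a standard picture of the move inside a small disk. The move is then a bounded number of elementary moves. It remains to pass, at polynomial cost, between two polygonal links with isotopic connected diagrams.

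Subdivide so that both diagrams are straight-line drawings of one plane graph with $m$ vertices. By [25], two such drawings are joined through planar drawings by $O(m)$ *unidirectional morphs*, in each of which all vertices move along parallel lines.

For one such morph, draw these lines through all the vertices. The order in which the diagram meets each line does not change. Inside a large rectangle, triangulate the strips between consecutive lines, using the pieces of the diagram and further segments that cross the strips. The morph then extends to a triangular homeomorphism with $O(m^2)$ pieces that is affine on each edge. Apply Lemma E.1, leaving heights unchanged.

Once the projections agree, correct the heights one vertex at a time. First raise all overcrossing vertices, then set the other vertices, and finally set the overcrossing vertices. Each change takes two elementary moves.

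At the end of the sequence, $X$ and $Y$ have disjoint projections. A vertical shear by a large multiple of the $\ell^\infty$-distance to the projection of $X$ makes them linearly separable. The total cost is polynomial in $n$. ∎
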